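# Finite Approximation for Probabilistic Program Graphs from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite approximation theorem of Boreale and Collodi, which bounds the infinite-trace semantics of a Probabilistic Program Graph (PPG) by expectations over traces of a fixed length. The proof rests on one inequality between normalized weights: the posterior density dominates the terminated part of the truncated posterior density. The difference is a nonnegative function whose integral is known exactly, and this gives the lower and the upper bound at once. No limit argument is needed. The proof also shows that the original upper bound can be divided by its correction factor, and that the resulting interval is optimal. The tightness theorem and the Feynman–Kac (FK) form of the bounds follow in a few lines.

## 1. Introduction

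A probabilistic program with unbounded loops has executions of arbitrary length, while a simulation must stop at some time $t$. Conditioning complicates the error caused by stopping, because unfinished executions affect both the quantity of interest and the normalizing constant. For PPGs, this error is controlled by the finite approximation theorem of Boreale and Collodi [5, Th. 2]. It is the result that connects their semantics to FK models, and hence to particle filtering.

The semantics is a ratio of two integrals. The proof in [5] encloses the numerator in one interval and the denominator in another, and then divides. Here we normalize first. Let $\mathrm w$ be the weight of an execution and $\mathrm w_t$ its weight up to time $t$, with means $Z$ and $Z_t$. Let $\chi_t$ indicate termination by time $t$. Weights never increase, and they stop changing at termination. Therefore, almost surely,

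$$\frac{\chi_t\,\mathrm w_t}{Z_t}\;\le\;\frac{\mathrm w}{Z}.$$

The right-hand side integrates to $1$, whatever the unknown value of $Z$. So the total mass of the gap is determined by the first $t$ states. Integrating an observable $0\le f\le M$ against the gap gives a number between $0$ and $M$ times that mass, and the theorem follows.

Sections 2 and 3 fix the setting. Section 4 states the approximation results, Section 5 gives their FK form, and Section 6 concludes. Complete proofs are in Appendix A.

**Main contributions.**

1. A direct proof of [5, Th. 2], under the same hypotheses and using no result of [5].
2. A smaller upper bound, produced by the same proof, and an example showing that it cannot be improved.
3. Short derivations of the two companion results [5, Th. 3 and 4], the first under a weaker termination hypothesis.

**Related work.** The model and the original theorems are due to Boreale and Collodi [5]. Their earlier versions concern an action-based language [3] and prefix-closed functions on PPGs [4]. The proof in [5] passes through five auxiliary lemmas and a two-sided estimate of the numerator. We share with it the elementary fact that neither the weight nor the observable changes after termination, which we prove again. We dispense with its limit argument for $Z>0$, its estimate of the numerator over unfinished traces, and its division of intervals. A further saving, purely of presentation, comes from working on one probability space throughout.

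Guaranteed bounds on posteriors are also studied by Beutner, Ong and Zaiser [2]. The argument closest to ours is the *residual mass* argument of Zaiser, Murawski and Ong [8, Sect. 3.2], for discrete programs with hard conditioning. They bound the gap between a measure and a lower approximation of it by the total mass of that gap. They apply this to unnormalized measures, bound the normalizing constant separately, and divide [8, Th. 3.4], obtaining an upper bound of the same form as in [5]. We use their idea after normalization, which makes the separate estimates unnecessary.

Splitting a known minorant off a probability measure is a classical device, going back to Doeblin. For events in finite Bayesian networks, intervals of the same shape as our sharper one occur in Poole's work on search-based inference [7].

## 2. Preliminaries on measure theory

We write $\overline{\mathbb R}$ for the extended reals and set $0\cdot\infty=0$. Powers of $\overline{\mathbb R}$ carry their Borel sigma-fields. A *Markov kernel* $\kappa$ assigns to each point $\omega$ a probability measure $\kappa(\omega)$, in such a way that $\omega\mapsto\kappa(\omega)(A)$ is measurable for each measurable $A$.

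Let $\mu^1$ be a probability measure and $\kappa$ a Markov kernel on a space $\Omega$. Give the set $\Omega^\infty$ of *traces* $(\omega_1,\omega_2,\dots)$ the sigma-field generated by the coordinates. By the Ionescu-Tulcea theorem [1, Th. 2.6.7 and 2.7.2], there is a unique probability measure $\mu^\infty$ on $\Omega^\infty$ under which, for each $t\geq1$, the prefix $(\omega_1,\dots,\omega_t)$ has law

$$\mu^t(d\omega_1\cdots d\omega_t)=\mu^1(d\omega_1)\,\kappa(\omega_1)(d\omega_2)\cdots\kappa(\omega_{t-1})(d\omega_t).$$

In particular, for measurable $g\ge0$ on $\Omega^2$ and $i\ge1$,

$$\mathrm E_{\mu^\infty}\big[g(\omega_i,\omega_{i+1})\big]=\mathrm E_{\mu^\infty}\Big[\int\kappa(\omega_i)(d\omega')\,g(\omega_i,\omega')\Big].\tag{1}$$

## 3. Probabilistic programs and their trace semantics

The definitions in this section are those of [5].

**Definition 1 (PPG).** A PPG over stores $v\in\overline{\mathbb R}^m$ consists of:

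- a finite set $\mathcal P\subseteq\mathbb N$ of *checkpoints*, one of which is called $\mathsf{nil}$;
- finitely many *transitions* $(S,\varphi,\zeta,S')$, where $S,S'\in\mathcal P$, the guard $\varphi$ is a measurable predicate on stores, and $\zeta$ is a Markov kernel on stores;
- a measurable *score function* $\gamma_S:\overline{\mathbb R}^m\to[0,1]$ for each checkpoint $S$.

For each $S$ and $v$, exactly one transition out of $S$ has a guard that holds at $v$. The only transition out of $\mathsf{nil}$ is a self-loop that preserves the store, and $\gamma_{\mathsf{nil}}=1$.

**Operational semantics.** The state space is $\Omega:=\overline{\mathbb R}^{m+1}$. For $S\in\mathcal P$, put

$$\kappa(v,S):=\zeta(v)\otimes\delta_{S'},\qquad \mathrm{sc}(v,S):=\gamma_S(v),$$

where $(S,\varphi,\zeta,S')$ is the transition enabled at $v$. For all other states put $\kappa(\omega):=\delta_\omega$ and $\mathrm{sc}(\omega):=1$.

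Checkpoints and guards cut $\Omega$ into finitely many measurable pieces. On each piece, $\kappa(\omega)(A)$ is either $\zeta(v)(\{v':(v',S')\in A\})$ or $1_A(\omega)$. Hence $\kappa$ is a Markov kernel. Likewise, $\mathrm{sc}$ is measurable.

The *terminated* states form the set $\mathsf T:=\overline{\mathbb R}^m\times\{\mathsf{nil}\}$. The proofs use only the following properties of a PPG:

$$0\le\mathrm{sc}\le1,\qquad\text{and}\qquad \kappa(\omega)=\delta_\omega,\ \ \mathrm{sc}(\omega)=1\ \text{ for }\omega\in\mathsf T.\tag{2}$$

**Trace semantics.** Fix $S\in\mathcal P$. Let $\mu_S^t$ and $\mu_S^\infty$ be the measures of Section 2 for $\mu^1=\delta_{(0,S)}$, and write $[S]^t$ and $[S]$ for the corresponding expectations. "Almost surely" (a.s.) refers to $\mu_S^\infty$.

We regard a function $g$ on $\Omega^t$ as a function of the first $t$ coordinates of a trace. Since $\mu_S^t$ is the law of those coordinates, $[S]^tg=[S]g$. The *weights* and their means are

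$$\mathrm w_t:=\prod_{i=1}^t\mathrm{sc}(\omega_i),\qquad \mathrm w:=\prod_{i\ge1}\mathrm{sc}(\omega_i)=\inf_t\mathrm w_t,\qquad Z_t:=[S]^t\mathrm w_t,\qquad Z:=[S]\mathrm w .$$

The weights are measurable, being finite products and a countable infimum of measurable functions.

**Definition 2 (trace semantics).** For measurable $f:\Omega^\infty\to[0,+\infty]$, let $[\![S]\!]f:=[S](f\,\mathrm w)/Z$. This is *well defined* when $Z>0$.

## 4. Finite approximation

Let $\chi_t$ be the indicator of the event that $\omega_j\in\mathsf T$ for some $j\le t$; it is written $1_{T^{\le t}}$ in [5]. As $t$ grows, $\chi_t$ increases to the indicator of the set $T_{\mathrm f}$ of traces that visit $\mathsf T$.

**Definition 3 (termination-determined function [5]).** A measurable $f:\Omega^\infty\to[0,+\infty]$ is *termination-determined* if it takes the same value on any two traces in $T_{\mathrm f}$ that agree up to and including their first terminated state.

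Fix any $\star\in\Omega$ and put $f_t(\omega_1,\dots,\omega_t):=f(\omega_1,\dots,\omega_t,\star,\star,\dots)$. This function is measurable, because each coordinate of the padded trace is a projection or a constant. When $\chi_t=1$, padding preserves the prefix up to the first terminated state. So a termination-determined $f$ satisfies

$$f_t\,\chi_t=f\,\chi_t.\tag{3}$$

The next lemma gives the same identity for weights, outside a null set.

**Lemma 1.** *Almost surely, a trace that visits $\mathsf T$ is constant from its first terminated state onward. Consequently, for every $t\ge1$,*

$$\chi_t\,\mathrm w_t=\chi_t\,\mathrm w\quad\text{a.s.}\tag{4}$$

The bounds involve two quantities computed on traces of length $t$, the correction factor and the lower estimate of [5]:

$$\alpha_t:=\frac{[S]^t\mathrm w_t}{[S]^t(\chi_t\,\mathrm w_t)},\qquad\qquad \beta_t:=\frac{[S]^t(f_t\,\chi_t\,\mathrm w_t)}{[S]^t\mathrm w_t}.$$

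**Theorem 1 (finite approximation).** *Suppose that $[S]^{t_0}(\chi_{t_0}\mathrm w_{t_0})>0$ for some $t_0\ge1$. Let $f$ be termination-determined and let $t\ge t_0$. Then $[\![S]\!]f$, $\alpha_t$ and $\beta_t$ are well defined, and $\beta_t\le[\![S]\!]f$. If moreover $f\le M<+\infty$, then*

$$\beta_t\;\le\;[\![S]\!]f\;\le\;\beta_t+M\Big(1-\frac1{\alpha_t}\Big)\;\le\;\beta_t\,\alpha_t+M(\alpha_t-1).\tag{5}$$

The outermost bounds in (5) are exactly those of [5, Th. 2]. The inner upper bound is the outer one divided by $\alpha_t$. The following example shows that no smaller interval can be deduced from $\beta_t$, $\alpha_t$ and $M$.

**Example 1 (optimality).** Take $p\in(0,1]$ and $c,u\in[0,M]$. Consider the PPG with variables $b,x$, all scores equal to $1$, the self-loop on $\mathsf{nil}$, and the transitions

$$S\xrightarrow{\ b\sim\mathrm{Bernoulli}(p);\ x:=c\ }S_1,\qquad S_1\xrightarrow{[b=1]}\mathsf{nil},\qquad S_1\xrightarrow{[b\ne1]}S_2,\qquad S_2\xrightarrow{\ x:=u\ }\mathsf{nil}.$$

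Let $f$ return the value of $x$ at the first terminated state if that state exists and the value lies in $[0,M]$. Let $f$ return $0$ otherwise. Neither $f$ nor $\mu_S^3$ depends on $u$, and

$$\beta_3=pc,\qquad\alpha_3=1/p,\qquad[\![S]\!]f=pc+(1-p)u .$$

As $u$ ranges over $[0,M]$, the semantics takes every value in $[\beta_3,\ \beta_3+M(1-1/\alpha_3)]$. For $p=\frac12$, $c=0$ and $M=1$, this interval is $[0,\frac12]$, while the outer bounds give $[0,1]$.

We next identify the limits of the bounds.

**Theorem 2 (tightness).** *Let $t_0$ and $f$ be as in Theorem 1, with $f$ possibly unbounded.*

(a) *As $t\to+\infty$, we have $\beta_t\uparrow[\![S]\!](f\,1_{T_{\mathrm f}})$ and $1/\alpha_t\uparrow[\![S]\!]1_{T_{\mathrm f}}$.*

(b) *Suppose that $[\![S]\!]1_{T_{\mathrm f}}=1$, as is the case when $\mu_S^\infty(T_{\mathrm f})=1$. Then $\beta_t$ tends to $[\![S]\!]f$. If $f\le M<+\infty$, so do both upper bounds in (5).*

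(c) *If $[S]^t\chi_t=1$ for some $t\geq 1$, then $[\![S]\!]f=[S]^t(f_t\,\mathrm w_t)/[S]^t\mathrm w_t$.*

Parts (b) and (c) contain [5, Th. 3]. Part (b) also covers programs that diverge with positive probability, provided almost all diverging traces have weight $0$.

## 5. Feynman–Kac models

Consider the FK model with horizon $t$, initial law $\delta_{(0,S)}$, kernel $\kappa$ and potential $\mathrm{sc}$; see [6] for background. When $Z_t>0$, its path measure has density $\mathrm w_t/Z_t$ with respect to $\mu_S^t$. The last marginal of this measure is the *filtering distribution* $\phi_{S,t}$. Thus, for measurable $g\ge0$ on $\Omega$,

$$\mathrm E_{\phi_{S,t}}[g]=[S]^t\big(g(\omega_t)\,\mathrm w_t\big)/Z_t.\tag{6}$$

**Definition 4 (lifting [5]).** Let $h:\Omega\to[0,+\infty]$ be measurable and zero outside $\mathsf T$. Its *lifting* is $\check h:=\sum_{j\ge1}(\chi_j-\chi_{j-1})\,h(\omega_j)$, where $\chi_0:=0$.

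So $\check h$ evaluates $h$ at the first terminated state, and is $0$ if there is none. It is measurable and termination-determined.

**Theorem 3 (filtering distributions and lifted functions).** *In Theorem 1, let $f=\check h$. Then $\beta_t=\mathrm E_{\phi_{S,t}}[h]$ and $1/\alpha_t=\phi_{S,t}(\mathsf T)$. In particular, if $h\le M<+\infty$,*

$$0\;\le\;[\![S]\!]\check h-\mathrm E_{\phi_{S,t}}[h]\;\le\;M\,\phi_{S,t}(\Omega\setminus\mathsf T).\tag{7}$$

Substituting the two identities into the outer bounds of (5) gives [5, Th. 4].

## 6. Conclusion

The truncation error of a PPG is the integral of the observable against a nonnegative function of mass $1-1/\alpha_t$. This one fact yields the finite approximation theorem in its optimal form. In FK terms, the missing mass is the filtering probability that the program is still running. The sharper bound uses the same two expectations as the original one, so it can be estimated from the output of the particle filter of [5] without changing the algorithm.

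## Appendix A. Proofs

*Proof of Lemma 1.* Apply (1) to the indicator of the Borel set $\{(\omega,\omega'):\omega\in\mathsf T,\ \omega'\ne\omega\}$. The inner integral vanishes, since $\kappa(\omega)=\delta_\omega$ on $\mathsf T$. So each event $\{\omega_i\in\mathsf T,\ \omega_{i+1}\ne\omega_i\}$ is null, and so is their union over $i$. This proves the first claim. Outside that union, $\chi_t=1$ forces $\omega_i\in\mathsf T$, and hence $\mathrm{sc}(\omega_i)=1$, for all $i>t$. This gives (4). $\Box$

*Proof of Theorem 1.* By (4) and $\chi_{t_0}\le\chi_t\le 1$, almost surely

$$\chi_{t_0}\mathrm w_{t_0}\;\le\;\chi_t\mathrm w_t\;\le\;\mathrm w\;\le\;\mathrm w_t .$$

Taking expectations gives $0<[S](\chi_t\mathrm w_t)\le Z\le Z_t\le1$. Hence the three quantities are well defined and $\alpha_t\ge1$. Put

$$r:=\frac{\mathrm w}{Z}-\frac{\chi_t\,\mathrm w_t}{Z_t}.$$

Then $r\ge0$ a.s., because $\chi_t\mathrm w_t\le\mathrm w$ a.s. and $Z\le Z_t$. Also $[S]r=1-1/\alpha_t$. Multiply the identity $\mathrm w/Z=\chi_t\mathrm w_t/Z_t+r$ by $f$ and take expectations. All terms are a.s. nonnegative, so (3) gives

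$$[\![S]\!]f=\beta_t+[S](f\,r).$$

The last term is at least $0$. If $f\le M$, it is at most $M\,[S]r=M(1-1/\alpha_t)$. Finally, the rightmost member of (5) is the preceding, nonnegative member multiplied by $\alpha_t\ge1$. $\Box$

*Proof of Theorem 2.* (a) By (3) and (4), $\beta_t=[S](f\,\mathrm w\,\chi_t)/Z_t$. The numerator increases to $[S](f\,\mathrm w\,1_{T_{\mathrm f}})$ by monotone convergence. The denominator decreases to $Z>0$ by dominated convergence. This proves the first limit. The second is the case $f=1$, in which $\beta_t=1/\alpha_t$.

(b) The hypothesis says that $\mathrm w=0$ a.s. outside $T_{\mathrm f}$. So (a) gives $\beta_t\to[\![S]\!]f$ and $\alpha_t\to1$, and the claim about the upper bounds follows.

(c) Here $\chi_t=1$ a.s., so (3) and (4) give $f_t=f$ and $\mathrm w_t=\mathrm w$ a.s. Substitute these into Definition 2. $\Box$

*Proof of Theorem 3.* Almost surely,

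$$\check h\,\chi_t=h(\omega_t)\qquad\text{and}\qquad\chi_t=1_{\mathsf T}(\omega_t).$$

Indeed, if $\chi_t=1$, then $\omega_t$ a.s. equals the first terminated state, by Lemma 1. If $\chi_t=0$, then $\omega_t\notin\mathsf T$ and all four expressions vanish. Multiply both identities by $\mathrm w_t/Z_t$ and take expectations. By (3) and (6), we obtain $\beta_t=\mathrm E_{\phi_{S,t}}[h]$ and $1/\alpha_t=\phi_{S,t}(\mathsf T)$. Since $h\le M$ implies $\check h\le M$, (7) follows from (5). $\Box$
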